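# Selection Consistency of the Graph-based Estimator of the Number of Clusters in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator of Bai and Chu, which chooses the number of clusters by maximizing a standardized within-cluster edge count on a similarity graph. Its existing theory fixes the dimension and does not cover assignments that divide a cluster according to the positions of its points. We prove selection consistency in high dimensions, uniformly over data-dependent assignments, for a nonparametric class of log-concave clusters. If candidate clusters contain at least a fraction $\alpha$ of the $n$ observations, it suffices to have $K\gtrsim\log(1/\alpha)$ neighbors and effective dimension $\gtrsim\log(1/\alpha)\log(n/K)$. For $K\le n^{1-\delta}$, both conditions have the optimal order. In fixed dimension the uniform statement fails, however far apart the clusters are.

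## 1. Introduction

Most clustering algorithms take the number of clusters $k$ as an input. Rules for choosing it range from dispersion criteria such as the gap statistic [15] to singular value thresholding, which has guarantees for high-dimensional spherical Gaussian mixtures [12]. Building on edge-count tests [7], Bai and Chu [2] proposed a rule that can accompany any algorithm. It scores each candidate assignment by the edges of a $K$-nearest neighbor graph ($K$-NN) or $K$-minimum spanning tree ($K$-MST) that stay within clusters. Their main theorem states that the best-scoring $k$ is consistent under a divergence condition. We know of no other consistency result for this estimator.

### 1.1. Data-dependent assignments in high dimensions

That theorem leaves two gaps. First, the dimension $d$ and the parameter $K$ are fixed, although the method is intended for large $d$. Second, its proof compares the truth with assignments in which each cluster follows a true density or a mixture of true densities. An algorithm asked for too many clusters will instead cut a true cluster geometrically. In fixed dimension such a cut removes only a vanishing share of the edges [9], and we show that it then scores higher than the truth.

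Closing these gaps requires control of all cuts of a high-dimensional similarity graph at once. The closest results are the spectral bounds of Liu, Mohanty, Schramm and Yang [8] and of Fernandez V and Zhu [6]. They concern threshold inner-product graphs on spherical or isotropic Gaussian points, with average degree at least of order $\log n$. Our graphs may have bounded average degree, and they are dominated by hubs, a few points of very large degree [13, 16].

### 1.2. Our Contribution

We prove that the true assignment scores higher than every assignment with the wrong number of clusters, subject only to a minimum cluster size and the usual bound $k\le k_{\max}$. Two special cases follow.

| Candidate assignments | Graph | $K$ | Effective dimension |
|---|---|---|---|
| Cluster proportions bounded below, as in [2] | $K$-NN or $K$-MST | a large constant | $\gtrsim\log n$ |
| All assignments without singletons | $K$-NN | $\gtrsim\log n$ | $\gtrsim\log^2 n$ |

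These orders cannot be lowered, and there is no upper bound on $d$.

Our hypotheses and those of [2] are not nested. We constrain the shape of the clusters, and we replace the divergence condition by a bound on the number of neighbors in other clusters. Some shape constraint is unavoidable once all assignments compete, since a union of two distant clusters also has a density.

Section 2 defines the model and the statistic. Section 3 establishes consistency. Section 4 discusses separation and the necessity of our conditions, and Section 5 concludes. Technical proofs are in the Supplement.

## 2. Graph-based estimation of $k$

### 2.1. Problem setup

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent. The true assignment $\psi^\star$ has clusters $C_1^\star,\dots,C^\star_{k^\star}$ of sizes $m_a\ge pn$. The numbers $k^\star$, $k_{\max}$, $p>0$ and $\kappa\ge1$ are fixed, and everything else may depend on $n$. We write w.h.p. for "with probability tending to one".

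**Assumption 1.** Observations in $C_a^\star$ are distributed as $\zeta_a+A_aZ_a$. Here $A_a$ is invertible, and $Z_a$ is centered with density $e^{-V_a}$, where $V_a\in C^2$ and $I\preceq\nabla^2V_a\preceq\kappa I$.

This includes Gaussian clusters with arbitrary, unequal, nonsingular covariances. If cluster $a$ has covariance $\Sigma_a$, its *effective dimension* is
$$D_a=\operatorname{tr}(\Sigma_a^2)/\|\Sigma_a\|^2,$$
which equals $d$ for a spherical cluster.

Let $2/n\le\alpha\le p/3$ and $L=\log(1/\alpha)$. An assignment is *admissible* if all its clusters have at least $\alpha n$ members.

### 2.2. Graph-based statistic

Throughout, $K/n\to0$ and distances are Euclidean. They are almost surely distinct. An *arc* $i\to j$ means that $X_j$ is one of the $K$ nearest neighbors of $X_i$. The graph $G$ is either the simple undirected $K$-NN or the $K$-MST, the union of $K$ successive edge-disjoint minimum spanning forests.

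Each forest contains the shortest remaining edge at each vertex, so the $K$-MST contains the $K$-NN. Both graphs have minimum degree at least $K$ and can be oriented with out-degrees at most $K$. Thus the number $R(I)$ of edges inside a set $I$ is at most $K|I|$, and $\gamma:=|G|/(Kn)\in[1/2,1]$.

For an assignment $\psi$ with clusters $C_1,\dots,C_k$ of sizes $n_j$, the statistic of [2] is
$$Q(\psi)=\frac{(U(\psi)-E_0U)^2}{\operatorname{Var}_0U},\qquad U(\psi)=\sum_{j=1}^k\frac{R(C_j)}{Kn_j},$$
where $E_0$ and $\operatorname{Var}_0$ refer to a uniform permutation of the labels. An algorithm supplies assignments $\psi_2,\dots,\psi_{k_{\max}}$, and $\hat k$ maximizes $Q(\psi_k)$ over the admissible ones. When all are admissible, this is exactly the estimator of [2].

Let $|G_i|$ be the degree of $i$, and put $G_C=\sum_i|G_i|^2-4|G|^2/n$ and $g=G_C/(n|G|)$.

**Lemma 2.1.** *Let $h=\sum_j1/n_j$. Uniformly over assignments with $k\le k_{\max}$ clusters,*
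$$E_0U=\gamma+o(1),\qquad \operatorname{Var}_0U=\frac{|G|}{K^2n^2}\big[(1-g)(k-1-h)+gh+o(1)\big].$$
*If $k^\star\ge2$ and $e^\star$ edges join different true clusters, then $0\le g\le1-p+2e^\star/|G|+o(1)$.*

See Section S1 for the proof.

## 3. Selection consistency

The next assumption involves a large constant $M$.

**Assumption 2.**

1. $K\ge ML$ and $\min_aD_a\ge ML\log(n/K)$.
2. W.h.p., at most $\alpha Kn/M$ arcs join different true clusters.
3. If $G$ is the $K$-MST, then $\alpha\ge(K/n)^{1/M}$.

For fixed $\alpha$, part 2 lets a constant fraction of the arcs cross, and part 3 holds for all large $n$.

### 3.1. Asymptotic properties of graph-based quantities

The key estimate says that a large set of points cannot send many more arcs to itself than one common distribution $\nu$ predicts.

**Lemma 3.1.** *For every $\epsilon>0$ there is $M$ such that, under Assumptions 1 and 2(1), the following holds w.h.p. for the arcs constructed from $C_a^\star$ alone. There is a measure $\nu$ on $C_a^\star$ of mass at most $1+\epsilon$ such that every $I\subset C_a^\star$ contains at most*
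$$K|I|(\nu(I)+\epsilon)+\epsilon\alpha Km_a$$
*arcs. Moreover, at most $(\epsilon\alpha+(K/n)^c)Km_a$ pairs are joined in both directions, where $c=c(\kappa)>0$.*

The proof occupies Sections S2–S5. The measure $\nu$ sits mostly on hubs. However, the weights $1/n_j$ in $U$ cancel the factor $|I|$, so only its total mass matters.

**Lemma 3.2.** *For every $\epsilon>0$ there is $M$ such that, under Assumptions 1 and 2, w.h.p.:*

*(a) $R(C_a^\star)\ge(1-\epsilon)Km_a$ for all $a$;*

*(b) $U(\psi)\le k^\star+\epsilon k$ for all $k$ and all admissible $\psi$ with $k$ clusters.*

*Proof.* Take $M\ge1/\epsilon$ as in Lemma 3.1, with $1/M<c$. Let $G^0$ be the union of the $K$-NN graphs built separately on the true clusters. A point with $u$ arcs to other clusters keeps $K-u$ of its within-cluster arcs. So $G^0$ and the pooled $K$-NN each have at most $\epsilon\alpha Kn$ edges missing from the other. The bound on two-way pairs then gives $R(C_a^\star)\ge(1-3\epsilon)Km_a$.

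For the $K$-MST, Assumption 2(3) gives $|G^0|\ge(1-2\epsilon\alpha)Kn$, while $|G|\le Kn$. Hence $|G\setminus G^0|\le3\epsilon\alpha Kn$ for either graph. Apply Lemma 3.1 to each $C_j\cap C_a^\star$ and use $n_j\ge\alpha n$ to get
$$R(C_j)\le Kn_j(\nu(C_j)+5\epsilon),$$
where $\nu$ is now the sum of the $k^\star$ measures. Thus $U(\psi)\le k^\star(1+\epsilon)+5\epsilon k$. Rescaling $\epsilon$ finishes the proof. ∎

### 3.2. Main result

Call an assignment with $k^\star$ clusters *accurate* if it arises from $\psi^\star$ by relabeling vertices of total degree at most $Kn/M$.

**Theorem 3.3.** *Let $2\le k^\star\le k_{\max}$. There is $M=M(\kappa,p,k_{\max})$ such that, under Assumptions 1 and 2, w.h.p.*
$$Q(\psi)<\Big(1-\frac1{2k^\star}\Big)Q(\psi')$$
*simultaneously for all accurate $\psi'$ and all admissible $\psi$ with $k\in\{2,\dots,k_{\max}\}\setminus\{k^\star\}$ clusters.*

*Consequently $\Pr(\hat k=k^\star)\to1$ for every algorithm whose output $\psi_{k^\star}$ is w.h.p. accurate, or maximizes $Q$ among admissible assignments with $k^\star$ clusters. The other outputs may depend on the data arbitrarily.*

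*Proof.* Put $r=k^\star-1$. Fix a small $\epsilon$, take $M\ge\max\{\epsilon^{-2},(\epsilon p)^{-1}\}$ as in Lemma 3.2, and work on the event of that lemma. Then $\gamma\ge1-\epsilon$ and $e^\star\le\epsilon Kn$, so $1-g\ge p/2$. By Lemma 2.1, $Q$ is a positive multiple, the same for all assignments, of
$$\widetilde Q(\psi)=\frac{(U(\psi)-\gamma+o(1))^2}{k-1-h+gh/(1-g)+o(1)}.\tag{1}$$

An accurate $\psi'$ moves at most $\epsilon pn$ vertices and affects at most $\epsilon pKn$ edges. It is therefore admissible, with $h=o(1)$ and $U(\psi')=k^\star+O(\epsilon)$. Hence $\widetilde Q(\psi')=r+O(\epsilon)$.

Now let $b\ge1$ be the number of clusters of $\psi$ with more than $1/\epsilon$ members. Each other cluster contributes at most $n_j/K\le\epsilon$ to $U$, and has $n_j\ge2$. So $U(\psi)\le\min(b,k^\star)+O(\epsilon)$, and the denominator in (1) is at least $b-1+(k-b)/2-O(\epsilon)$.

If $b=1$, the small clusters touch at most $kn/\epsilon\le k\epsilon Kn$ edges. Then $U(\psi)=1+O(\epsilon)$ and $\widetilde Q(\psi)=O(\epsilon)$.

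If $b\ge2$, then $U\ge0$ gives $|U(\psi)-\gamma|\le\min(b,k^\star)-1+O(\epsilon)$. For $b<k^\star$ this yields $\widetilde Q(\psi)\le r-1+O(\epsilon)$. For $b\ge k^\star$ we have $k>k^\star$, so the denominator is at least $r+\frac12-O(\epsilon)$.

In all cases,
$$\widetilde Q(\psi)\le\frac{r^2}{r+1/2}+O(\epsilon)=r\Big(1-\frac1{2k^\star-1}\Big)+O(\epsilon).$$
Taking $\epsilon$ small proves the inequality, and the statement about $\hat k$ follows. ∎

A change of criterion also covers a single cluster and removes $k_{\max}$.

**Corollary 3.4.** *Let $k^\star\ge1$, and let $\tilde k$ maximize $U(\psi_k)-k/2$ over all $k\ge1$ with $\psi_k$ admissible. Suppose Assumptions 1 and 2 hold with $M$ large, and $\psi_{k^\star}$ is w.h.p. accurate. Then $\Pr(\tilde k=k^\star)\to1$.*

*Proof.* The criterion equals $k^\star/2+O(\epsilon)$ at $k^\star$. Elsewhere it is at most $\min(k,k^\star+\epsilon k)-k/2\le(k^\star-1)/2+\epsilon(k^\star+1)$. ∎

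## 4. Discussion

### 4.1. Checking the separation assumption

Call the sample *separated* if each point is closer to every member of its own cluster than to any other point. No arcs cross in that case, once $n$ is large.

**Proposition 4.1.** *Let $\varrho_n=\max_a\sqrt{\operatorname{tr}(\Sigma_a^2)\log n}+\max_a\|\Sigma_a\|\log n$. Under Assumption 1, the sample is w.h.p. separated if, for all $a\ne b$,*
$$|\zeta_a-\zeta_b|^2\ge2|\operatorname{tr}\Sigma_a-\operatorname{tr}\Sigma_b|+C(\kappa)\varrho_n.$$

The proof is in Section S6. For identity covariances and $d\gg\log n$, a mean separation of order $(d\log n)^{1/4}$ suffices. Within-cluster and between-cluster distances then have ratio tending to one, which is the situation that motivated [2]. We do not claim that this separation is optimal.

### 4.2. Choice of $K$ and the role of dimension

**Theorem 4.2.** *Let $2\le k^\star<k_{\max}$ and let Assumption 1 hold. Suppose the sample is w.h.p. separated and some cluster $a$ is Gaussian. Put $L'=\min\{L,\log(n/K)\}$. If*
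$$K=o(L')\qquad\text{or}\qquad D_a=o\big(L'\log(n/K)\big),$$
*then for either graph there is w.h.p. an admissible $\psi$ with $k^\star+1$ clusters and $Q(\psi)>Q(\psi^\star)$.*

The proof is in Section S7. An algorithm returning $\psi^\star$ and this $\psi$ has $\Pr(\hat k=k^\star)\to0$. If $K\le n^{1-\delta}$ for a fixed $\delta>0$, then $L'\ge\delta L$, so both requirements in Assumption 2(1) have the optimal order. When $D_a=o(\log(n/K))$, and in particular in fixed dimension, $\psi$ simply bisects one cluster by a hyperplane.

## 5. Conclusion

The graph-based estimator is consistent against data-dependent assignments once the effective dimension is of order $\log(1/\alpha)\log(n/K)$ and $K$ is of order $\log(1/\alpha)$. High dimension is thus a requirement for this guarantee. We leave open the sharp constants, heavier-tailed clusters, and whether the $K$-MST needs Assumption 2(3).

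## Supplement

### S1. Proof of Lemma 2.1

Write $R_j=R(C_j)$, $G_E=2|G|^2/(n(n-1))$, and $(x)_l$ for the falling factorial. The permutation moments [2] are $E_0R_j=|G|(n_j)_2/(n)_2$ and
$$(n)_4\operatorname{Var}_0R_j=(n_j)_2(n-n_j)\big[(n-n_j-1)(|G|-G_E)+(n_j-2)G_C\big],$$
$$(n)_4\operatorname{Cov}_0(R_j,R_{j'})=(n_j)_2(n_{j'})_2(|G|-G_C-G_E).$$
Summing gives $E_0U=\gamma(n-k)/(n-1)$ and
$$\begin{aligned}(n)_4K^2\operatorname{Var}_0U={}&(|G|-G_E)\big[n(n-1)(k-h)-(n-k)(n+k-2)\big]\\&-G_C\big[n(k-1-2h)+k(k+1)\big].\end{aligned}$$
Since $G_E=o(|G|)$ and $0\le g\le2$, the variance formula follows.

To bound $g$, orient $G$ with out-degrees at most $K$, as in [5]. Then $\sum_i|G_i|^2$ is the sum over edges of the degrees of the tail and the head. Tails contribute at most $2K|G|$. A vertex has at most $(1-p)n$ neighbors in its true cluster, so heads contribute at most $(1-p)n|G|+2ne^\star$. ∎

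### S2. Small balls within one cluster

Fix a cluster and drop its index. Rescale so that $S=A^TA$ has norm one, and work with the law $\mu$ of $Z$. Neighbors are determined by
$$s(x,y)=\tfrac12(x-y)^TS(x-y).$$
A *ball* centered at $x$ is a set $\{y:s(x,y)\le t\}$, and $F_x(t)$ is its mass. The function $F_x$ is continuous, and log-concave by Prékopa's theorem [11]. Constants $c,C$ depend only on $\kappa$ unless stated otherwise.

We use four standard inequalities [1, 3]. They hold for any probability measure $\pi=e^{-W}dy$ with $W-|\cdot|^2/2$ convex, and for $r\ge2$:
$$\begin{gathered}\operatorname{Var}f\le E|\nabla f|^2,\qquad Ee^{f-Ef}\le e^{\operatorname{Lip}(f)^2/2},\\ \|f-Ef\|_r\le C\sqrt r\,\big\||\nabla f|\big\|_r,\qquad W_2(\rho,\pi)^2\le2\,\mathrm{KL}(\rho\|\pi).\end{gathered}\tag{2}$$

Integration by parts gives $E\nabla V\nabla V^T=E\nabla^2V\preceq\kappa I$. The Cramér–Rao inequality and (2) then give $I/\kappa\preceq\operatorname{Cov}Z\preceq I$. So $D:=\operatorname{tr}S^2$ is within a factor $\kappa^2$ of $D_a$, and $D_0:=E|SZ|^2\in[D/\kappa,D]$.

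The function $\xi(y)=\langle Sy,\nabla V(y)\rangle-\operatorname{tr}S$ has mean zero, and $|\nabla\xi|\le|S\nabla V|+\kappa|Sy|$. Both terms are $\kappa$-Lipschitz with second moment $O(D)$. By (2), $\|\xi\|_r\le C(\sqrt{rD}+r)$, and hence
$$\mu(|\xi|>u)\le Ce^{-cu^2/D}\qquad(0\le u\le D).\tag{3}$$

**Lemma S.1.** *Let $B$ be a ball with center $x$, level $t$ and mass $b\in(0,1/4]$.*

*(a) For $u\ge0$, $F_x(t-u)\le be^{-\beta u}$, where $\beta=c\sqrt{\log(1/b)/(D+|Sx|^2)}$.*

*Let $q$ be sufficiently small and $\ell=\log(1/q)\le c_0D$, with $c_0=c_0(\kappa)$. There are sets $\Omega$ and $H\supset\Omega^c$ with $\mu(\Omega^c)\le Ce^{-cD}$, $\mu(H)\le Cq^c$, and $D/(2\kappa)\le|Sx|^2\le2D$ on $\Omega$. For $x\in\Omega$ and $q^2\le b\le\sqrt q$ they satisfy:*

*(b) for $u\ge0$, $F_x(t+u)\le be^{\beta_+u}$, where $\beta_+=C\sqrt{\ell/D}$;*

*(c) $\mu(B\setminus H)\le Cq^cb$;*

*(d) $\mu(B\cap B')\le Cq^c(b+b')$ for any other such ball $B'$, of mass $b'$, whose center satisfies $|\langle Sx,Sx'\rangle|\le D/(8\kappa)$.*

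*If $\mu$ is standard Gaussian, sets $\Omega,H$ satisfying (c) exist whenever $\ell\le M_0D$, with constants depending on $M_0$.*

*Proof.* (a) We use the usual transportation argument for lower tails of convex functions. Let $v=E|S(Z-x)|^2\le D+|Sx|^2$ and $\bar s=Es(x,Z)$. By (2) and Chebyshev's inequality, $F_x(\bar s+\sqrt{2v})\ge1/2$. Couple $Z$ optimally with $Z'\sim\mu(\cdot\mid B)$. By convexity and (2),
$$\bar s-t\le E\langle S(Z-x),Z-Z'\rangle\le\sqrt{2v\log(1/b)}.$$
So the chord of $\log F_x$ from $t$ to $\bar s+\sqrt{2v}$ has slope at least $\beta$. Concavity gives (a).

For the other parts, put $\eta=1/(4\kappa)$ and
$$\Omega=\{y:\big||Sy|^2-D_0\big|\le\eta D/4\},\qquad O_x=\{y:|S(y-x)|^2<\eta D\}.$$
By (2), both $\Omega^c$ and $O_x$ have mass at most $Ce^{-cD}$. This is at most $q^3$ when $c_0$ is small. For $x\in\Omega$ and $y\in\Omega\setminus O_x$,
$$2\langle Sy,S(y-x)\rangle=|S(y-x)|^2+|Sy|^2-|Sx|^2\ge\eta D/2.$$
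Thus for $0<\delta\le\eta/8$, the map $y\mapsto y-\delta Sy$ lowers $s(x,y)$ by at least $\delta\eta D/4-\delta^2D\ge\delta\eta D/8$. Its Jacobian is at least $\exp(-\delta\operatorname{tr}S-\delta^2D)$. Also $V(y-\delta Sy)\le V(y)-\delta\langle Sy,\nabla V(y)\rangle+\kappa\delta^2D$. A change of variables gives, for $E\subset(B\cap\Omega)\setminus O_x$,
$$F_x(t-\delta\eta D/8)\ge\int_Ee^{\delta\xi-2\kappa\delta^2D}\,d\mu.\tag{4}$$

(b) By (3), $\mu(\xi<-C_1\sqrt{\ell D})\le q^3$ if $C_1$ is large and then $c_0$ is small. Remove this set from $(B\cap\Omega)\setminus O_x$. What remains has mass at least $b/2$. With $\delta=(\ell D)^{-1/2}$, (4) gives $F_x(t-\eta\sqrt{D/\ell}/8)\ge cb$. Concavity gives (b).

(c) Let $H=\Omega^c\cup\{\xi<-c_1\sqrt{\ell D}\}$, whose mass is bounded using (3). Take $E=B\setminus(H\cup O_x)$ and $\delta=c_1\sqrt{\ell/D}$. By (4) and (a),
$$\mu(E)\le b\exp\{(1+2\kappa)c_1^2\ell-c\eta c_1\ell\}.$$
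Choose $c_1$ small and add $\mu(O_x)\le qb$.

In the Gaussian case the eigenvalues $\sigma_i\le1$ of $S$ give, for any $\eta>0$,
$$\mu(O_x)\le e^{D/2}Ee^{-|S(Z-x)|^2/(2\eta)}\le e^{D/2}\prod_i(1+\sigma_i^2/\eta)^{-1/2}\le(e\eta)^{D/2}.$$
The last step uses $\log(1+\sigma_i^2/\eta)\ge\sigma_i^2\log(1+1/\eta)$. Choosing $\eta$ small in terms of $M_0$ makes this at most $q^3$. We still have $\mu(\Omega^c)\le Ce^{-cD}\le Cq^{c/M_0}$, so the proof of (c) applies unchanged.

(d) Discard those $y$ for which $|\langle Sy,Sx\rangle|$ or $|\langle Sy,Sx'\rangle|$ exceeds $D/(8\kappa)$. By (2) they have mass at most $Ce^{-cD}\le q^3$. Put $z=S(x-x')$, so $|z|^2\le8D$. Let $E$ consist of the remaining $y\in B\cap B'$ with $\langle\nabla V(y),z\rangle\le0$.

On $E$ we have $\langle S(y-x),z\rangle\le-D/(8\kappa)$. For $\delta\le1/(64\kappa)$, translation by $\delta z$ therefore lowers $s(x,y)$ by at least $\delta D/(16\kappa)$. It raises $V$ by at most $4\kappa\delta^2D$. By (a),
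$$\mu(E)\le b\exp\{4\kappa\delta^2D-\beta\delta D/(16\kappa)\}\le bq^c$$
when $\delta$ is a small multiple of $\sqrt{\ell/D}$. Exchanging $x$ and $x'$ treats the other sign. ∎

### S3. Smoothed neighborhoods

Fix $\epsilon\in(0,1/10)$, and let $q\to0$ with $\ell\le c_0D$. Put $\tau=\epsilon/\beta_+$ and
$$w(x,y)=\exp\{-(s(x,y)-t(x))_+/\tau\},$$
where $t(x)$ is the unique real number with $\int w(x,y)\,\mu(dy)=q$. Define
$$B(x)=\{y:s(x,y)\le t(x)\},\quad \bar w(y)=\int w(x,y)\,\mu(dx),\quad Pf(x)=\frac1q\int w(x,y)f(y)\,\mu(dy).$$

**Lemma S.2.** *Let $X,Y$ be independent with law $\mu$.*

*(i) $\mu(B(x))\ge(1-\epsilon)q$ for $x\in\Omega$.*

*(ii) For every measurable $0\le f\le1$, the function $Pf$ is $\lambda$-Lipschitz, where $\lambda=1/\tau=C\epsilon^{-1}\sqrt{\ell/D}$.*

*(iii) $\int\bar w^2d\mu=o(q)$.*

*(iv) $\Pr(Y\in B(X),\,X\in B(Y))\le Cq^{1+c}$.*

*Proof.* (i) Let $F_x(t_0)=(1-\epsilon)q$. By Lemma S.1(b),
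$$\int e^{-(s-t_0)_+/\tau}d\mu=\int_0^\infty F_x(t_0+\tau u)e^{-u}du\le q.$$
Hence $t(x)\ge t_0$.

(ii) Level sets of $s(x,\cdot)$ are null. Dominated convergence and the implicit function theorem show that $t$ and $Pf$ are $C^1$. Because $\int\nabla_xw\,d\mu=0$,
$$\nabla_xw=\tau^{-1}w\,1_{\{s>t(x)\}}\,S(y-\bar y),$$
where $\bar y$ is the mean of the normalized measure $w1_{\{s>t(x)\}}\mu$. Let $\pi_x=w(x,\cdot)\mu/q$. For a unit vector $e$, Cauchy–Schwarz gives
$$\tau^2\langle e,\nabla Pf(x)\rangle^2\le\int_{\{s>t(x)\}}\langle Se,y-\bar y\rangle^2d\pi_x\le\operatorname{Var}_{\pi_x}\langle Se,y\rangle\le1.$$
The middle step holds because $\bar y$ minimizes the integral. The last is (2), which applies to $\pi_x$ because $w$ is log-concave in $y$.

(iii) Let $B^+(x)=\{y:s(x,y)\le t(x)+\tau\sqrt\ell\}$. For $x\in\Omega$ its mass lies between $(1-\epsilon)q$ and $qe^{\sqrt\ell}$, by Lemma S.1(b). Outside it, $w\le e^{-\sqrt\ell}$. For centers as in Lemma S.1(d),
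$$\int w(x,y)w(x',y)\,\mu(dy)\le Cq^{1+c}e^{\sqrt\ell}+2qe^{-\sqrt\ell}=o(q).$$
The other pairs $(x,x')$ have probability at most $Ce^{-cD}$, and their integral is at most $q$. Averaging over $x,x'$ gives (iii).

(iv) The cases $X\in H$ and $Y\in H$ each contribute at most $q\mu(H)$. Lemma S.1(c) bounds the rest. ∎

### S4. From the population to all subsets of the sample

The next proof adapts the decoupling, symmetrization and contraction scheme that Rudelson and Vershynin [14] used for the cut norm. An entropy penalty lets it reach small subsets. The Gibbs variational formula and the Efron–Stein inequality can be found in [4].

**Lemma S.3.** *Let $Z_1,\dots,Z_m$ be i.i.d. from $\mu$ and let $a\in(0,1)$. Put $\bar K=mq$ and $\theta=2\log(e/a)/\epsilon$. Suppose $\theta\lambda^2\le\epsilon$ and $8\theta\le\epsilon\bar K$. Then w.h.p., for all $I$ with $|I|\ge am$,*
$$\sum_{i\ne j\in I}w(Z_i,Z_j)\le|I|\Big(\sum_{j\in I}\bar w(Z_j)+13\epsilon\bar K\Big).$$

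*Proof.* **Decoupling.** For index sets $T$ and $J$, put
$$\Gamma_T(x)=\frac1{\bar K}\sum_{j\in T}\big(w(x,Z_j)-\bar w(Z_j)\big),\qquad \Delta_J=\max_{|I|\ge am}\frac1{|I|}\sum_{i\in I\cap J}\Gamma_{I\setminus J}(Z_i).$$
For a uniformly random $J$ and $i\ne j$, the event $\{i\in J,\ j\notin J\}$ has probability $1/4$. So the conclusion holds whenever $4E_J\Delta_J\le13\epsilon$. By Jensen's and Markov's inequalities, it suffices to prove $E(\Delta_J-3\epsilon)_+\to0$ uniformly in $J$.

Fix $J$, and let
$$\Phi_\theta=\max_{T\subset J^c}\frac1\theta\log\int e^{\theta\Gamma_T}d\mu\ \ge0.$$
Condition on $(Z_j)_{j\notin J}$. Chernoff's bound and $\binom ml\le(e/a)^l$ give, for $u\ge0$,
$$\Pr(\Delta_J>\Phi_\theta+\epsilon+u)\le\sum_{l\ge am}\binom mle^{-\theta l(\epsilon+u)}\le e^{-\theta u}\sum_{l\ge am}(a/e)^l\le\frac2me^{-\theta u}.$$
The last step uses $\lceil am\rceil\log(e/a)\ge am+\log(1/a)\ge\log m$. It remains to show $E\Phi_\theta\le2\epsilon$ and $\operatorname{Var}\Phi_\theta\to0$.

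**The mean.** Sums over $j$ now run over $J^c$. For a probability measure $\rho$, write $\mathrm{KL}=\mathrm{KL}(\rho\|\mu)$ and $\varphi_\rho(y)=\int w(x,y)\rho(dx)-\bar w(y)$. The Gibbs formula gives
$$\Phi_\theta=\sup_\rho\Big\{\frac1{\bar K}\sum_j\varphi_\rho(Z_j)_+-\frac{\mathrm{KL}}\theta\Big\}.\tag{5}$$
By separability of $L^1(\mu)$, the supremum can be restricted to a countable set. Take $f=1_{\{\varphi_\rho>0\}}$. Lemma S.2(ii), (2) and the Gibbs formula give
$$\int(\varphi_\rho)_+d\mu=q\int Pf\,d(\rho-\mu)\le q\Big(\theta\lambda^2+\frac{\mathrm{KL}}{2\theta}\Big).$$
Center the sum in (5) and symmetrize with independent signs $\sigma_j$:
$$E\Phi_\theta\le\theta\lambda^2+2E\sup_\rho\Big\{\frac1{\bar K}\sum_j\sigma_j\varphi_\rho(Z_j)_+-\frac{\mathrm{KL}}{4\theta}\Big\}.$$

The contraction principle with an offset [10] states that $E\sup_t\{c(t)+\sum_j\sigma_j\phi(t_j)\}\le E\sup_t\{c(t)+\sum_j\sigma_jt_j\}$ for 1-Lipschitz $\phi$. It removes the positive parts. The term $\sum_j\sigma_j\bar w(Z_j)$ does not involve $\rho$ and has mean zero. The Gibbs formula and Jensen's inequality now give
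$$E\Phi_\theta\le\theta\lambda^2+\frac1{2\theta}\log\int\Big(E\cosh\frac{4\theta w(x,Z)}{\bar K}\Big)^m\mu(dx)\le\theta\lambda^2+\frac{8\theta}{\bar K}\le2\epsilon.$$
Here we used $\cosh z\le1+z^2$ for $|z|\le1$, and $w^2\le w$. The same argument gives $E\Phi_{2\theta}\le4\epsilon$.

**The variance.** Let $T$ attain $\Phi_\theta$, so that $\rho=e^{\theta(\Gamma_T-\Phi_\theta)}\mu$ attains (5). Deleting $Z_j$ lowers $\Phi_\theta$ by an amount in $[0,\varphi_\rho(Z_j)_+/\bar K]$. By Efron–Stein,
$$\operatorname{Var}\Phi_\theta\le\bar K^{-2}E\sum_j\varphi_\rho(Z_j)_+^2.$$
We bound this in two ways.

First, $\Phi_\theta\ge0$ and (5) imply $\bar K^{-1}\sum_j\varphi_\rho(Z_j)_+\le2\Phi_{2\theta}$. Since $\varphi_\rho\le1$, the variance is at most $8\epsilon/\bar K$.

Second, $d\rho/d\mu\le\exp\{\sum_jw(x,Z_j)\}$, and $Ee^{w(x,Z)+w(x',Z)}\le1+7q$. Use $\varphi_\rho(Z_j)_+\le\int w(x,Z_j)\rho(dx)$, square, and apply independence to get
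$$E\varphi_\rho(Z_j)_+^2\le e^{2+7\bar K}\int\bar w^2d\mu.$$
By Lemma S.2(iii), the variance is at most $\min\{8\epsilon/\bar K,\ o(1)e^{7\bar K}\}$. This tends to zero however $\bar K$ varies. ∎

### S5. Proof of Lemma 3.1

Let $m=m_a$ and $q=(1+3\epsilon)K/m$, so $\ell\le\log(n/K)$. For large $M$, Lemmas S.2 and S.3 apply with $a=\epsilon\alpha$.

Call $i$ *irregular* if $B(Z_i)$ contains fewer than $K$ other sample points, and let $N_{\rm irr}$ count such indices. By Lemma S.2(i) and the binomial Chernoff bound,
$$EN_{\rm irr}\le m\big(e^{-\epsilon^2K/4}+Ce^{-cD}\big)\le\epsilon\alpha m\big(\tfrac12e^{-\epsilon^2K/8}+o(1)\big).$$
We claim that $N_{\rm irr}\le\epsilon\alpha m$ w.h.p. By passing to subsequences, it suffices to treat two cases.

If $K\to\infty$, Markov's inequality proves the claim. If $K$ is bounded, then $\alpha\ge e^{-K/M}$ is bounded below. Deleting $Z_j$ changes $N_{\rm irr}$ by at most $1+\sum_{i\ne j}w(Z_i,Z_j)$. The second moment of this quantity is $O(1+mq+m^2\int\bar w^2d\mu)=o(m)$. Efron–Stein gives $\operatorname{Var}N_{\rm irr}=o(m^2)$, and Chebyshev's inequality proves the claim.

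Set $\nu(\{j\})=\bar w(Z_j)/K$. Its total mass has mean $1+3\epsilon$ and variance $o(1)$, by Lemma S.2(iii). Every arc from a regular index has $w=1$. By Lemma S.3, a set with $|I|\ge\epsilon\alpha m$ therefore contains at most $K|I|(\nu(I)+17\epsilon)+\epsilon\alpha Km$ arcs. A smaller set contains at most $\epsilon\alpha Km$ arcs.

At most $KN_{\rm irr}$ two-way pairs involve an irregular index. By Lemma S.2(iv), the expected number of the others is at most $Cm^2q^{1+c}$. Markov's inequality, with a smaller exponent $c$, gives the stated bound. Finally, rescale $\epsilon$. ∎

### S6. Proof of Proposition 4.1

For $i\in C_a^\star$ and $j\in C_b^\star$ with $i\ne j$, write $X_i-X_j=\zeta_a-\zeta_b+\mathbf A\mathbf Z$, where $\mathbf A=[A_a,-A_b]$. The law of $\mathbf Z$ satisfies (2), and $\mathbf A\mathbf A^T\preceq\kappa(\Sigma_a+\Sigma_b)$. Apply (2) with $r=3\log n$. With probability $1-O(n^{-3})$,
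$$\big||\mathbf A\mathbf Z|^2-\operatorname{tr}\Sigma_a-\operatorname{tr}\Sigma_b\big|\le C\varrho_n,\qquad 2|\langle\zeta_a-\zeta_b,\mathbf A\mathbf Z\rangle|\le\tfrac12|\zeta_a-\zeta_b|^2+C\varrho_n.$$
By a union bound, w.h.p. all squared distances within cluster $a$ are at most $2\operatorname{tr}\Sigma_a+C\varrho_n$. Those from cluster $a$ to cluster $b$ are at least $\frac12|\zeta_a-\zeta_b|^2+\operatorname{tr}\Sigma_a+\operatorname{tr}\Sigma_b-2C\varrho_n$, which is larger by hypothesis. ∎

### S7. Proof of Theorem 4.2

In this section, $o(\cdot)$ terms are in probability.

**Long edges of the $K$-MST.** For an integer $N\ge2$, at most $6Kn/N$ edges of the $K$-MST lie outside the $NK$-NN. To see this, give a vertex weight $1$ if its degree in $G$ exceeds $NK/2$, and weight $2/(NK)$ otherwise. The total weight is at most $6n/N$.

Run Kruskal's algorithm for one forest, and suppose it adds an edge outside the $NK$-NN. Each endpoint either has weight $1$, or has at least $NK/2$ shorter edges outside $G$, whose other ends already lie in its component. So the edge merges two components of weight at least $1$. Such a merge occurs at most $6n/N$ times in each forest.

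**Reduction.** By separation and the preceding bound, $e^\star=o(Kn)$ for either graph. Hence $1-g\ge p-o(1)$ and (1) applies. The numbers $\gamma_b=R(C_b^\star)/(Km_b)$ lie in $[1/2,1]$. With $r=k^\star-1$,
$$U(\psi^\star)-\gamma=\sum_b(1-m_b/n)\gamma_b+o(1)\in[r/2-o(1),\,r+o(1)].$$
It suffices to split the Gaussian cluster into two admissible parts, of sizes tending to infinity, so that $U$ increases by at least $1/2-o(1)$. Indeed, (1) then gives
$$\frac{Q(\psi)}{Q(\psi^\star)}\ge\frac{(r+1/2)^2}{r(r+1)}-o(1)>1.$$

**Two estimates.** Take $\mu$ standard Gaussian and $S$ diagonal with $S_{11}=1$. Let $m=m_a$, $q=K/m$ and $\ell=\log(1/q)$. Let $B_N(x)$ be the ball of mass $Nq$ centered at $x$, for $N\ge4$. Given $Z_i=x$, this ball contains all $K$ neighbors except with probability at most $e^{-cN}$. So the expected fraction of arcs from $i$ that end in a set $E$ is at most
$$e^{-cN}+N\mu(E\mid B_N(x)).\tag{6}$$
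We always let $n\to\infty$ first and then $N\to\infty$.

Suppose $x_1>0$ and $0\le\delta\le x_1$. On $\{y_1\le0\}$, translation by $\delta e_1$ lowers $s(x,y)$ by at least $\delta x_1-\delta^2/2$. It multiplies the density by at least $e^{-\delta^2/2}$. Lemma S.1(a) with $\delta=\beta x_1/(1+\beta)$ gives
$$\mu(y_1\le0\mid B_N(x))\le\exp\Big\{-\frac{\beta^2x_1^2}{2(1+\beta)}\Big\}.\tag{7}$$
The symmetric bound holds for $x_1<0$.

After passing to a subsequence, one of the following three cases holds.

**Case 1: $D=o(\ell)$.** Here $\beta\to\infty$ in probability for $x\sim\mu$. Split the cluster by the sign of the first coordinate. By (6) and (7), only $o(Km)$ arcs cross. The same holds with any fixed multiple of $K$ in place of $K$. By the bound on long edges, only $o(Km)$ edges of $G$ cross. Each half has $(1/2+o(1))m$ points, so $U$ increases by $\gamma_a-o(1)\ge1/2-o(1)$.

**Preparation for Cases 2 and 3.** In these cases $\ell=O(D)$ and $L'\to\infty$. Call $j$ a *hub* if $Z_j\in H$. W.h.p. there are at most $mq^c$ hubs. By (6) and Lemma S.1(c), they receive all but $o(Km)$ arcs.

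It suffices to find a set $T$ of hubs and a set $I$ of non-hubs such that:

- $T$ receives at most $Km/2$ arcs;
- $|I|=o(m)$ and $|I|=me^{-o(L')}$;
- all but a fraction $o(1)$ of the arcs from $I$ end in $T$.

Then $|I|\ge\alpha n$, $|I|\to\infty$ and $|T|=o(|I|)$. Arcs from non-hubs to hubs give distinct edges. So $I\cup T$ contributes $1-o(1)$ to $U$, and the rest of the cluster contributes at least $1/2-o(1)$. The unsplit cluster contributed at most $1$.

**Case 2: $\ell=O(D)$ and $D=o(L'\ell)$.** Choose $z>0$ with $D/\ell\ll z^2\ll L'$. Let $I_\pm$ be the non-hubs with $\pm Z_{i1}>z$, and $T_\pm$ the hubs with $\pm Z_{j1}>0$. The sets $I_\pm$ have the required size. For their members the exponent in (7) is at most $-cz^2\ell/D\to-\infty$. By (6), almost all arcs from $I_\pm$ end in $T_\pm$. One of $T_+,T_-$ receives at most half of all arcs, and we choose that sign.

**Case 3: $L'\ell=O(D)$ and $K=o(L')$.** Now $\ell=o(D)$, so all of Lemma S.1 applies. Let $\mathcal N_i$ be the neighbor set of $i$, and $\omega(T)$ the fraction of the cluster's arcs that end in $T$. Lemma S.1(d), applied to the balls $B_N$, gives $E|\mathcal N_1\cap\mathcal N_2|=o(K)$. Hence
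$$\frac1m\sum_i\omega(\mathcal N_i)=\frac1{Km^2}\sum_{i,i'}|\mathcal N_i\cap\mathcal N_{i'}|=o(1).$$
Also, $\mathcal N_i$ contains a non-hub with probability at most $e^{-cN}+CNKq^c$. This is negligible because $K=o(\ell)$. So w.h.p. at least $m/2$ non-hubs $i$ have only hubs as neighbors and satisfy $\omega(\mathcal N_i)\le1/8$.

Form $T$ by keeping each hub independently with probability $1/4$. For each such $i$, Markov's inequality gives $\Pr(\omega(T\setminus\mathcal N_i)\le3/8)\ge1/3$. By independence,
$$\Pr\big(\mathcal N_i\subset T,\ \omega(T)\le1/2\big)\ge4^{-K}/3.$$
Some $T$ with $\omega(T)\le1/2$ therefore contains the neighbor sets of at least $4^{-K}m/6$ non-hubs. Let $I$ consist of $\lceil4^{-K}m/(6L')\rceil$ of them. Since $K=o(L')$, this set has the required size. ∎
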